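# The Price of Bounded Memory in Multi-weighted Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $d$-weighted reachability game, player $\mathcal P_1$ must reach a target while keeping $d$ nonnegative accumulated costs below given thresholds. This may require exponential memory. We ask how much memory is needed if every threshold may be exceeded by a factor $a>1$. For fixed $d$ and $a$, and deterministic strategies, the worst case over games with $n$ vertices is $\Theta(n^{\lceil d/a\rceil-1})$ memory states when $d/a$ is not an integer. When $d/a$ is an integer, the same estimate holds up to a polylogarithmic factor. In particular, positional strategies achieve the factor $d$, whereas every smaller constant factor requires $\Omega(n)$ states in the worst case. With one factor $\alpha_i>1$ per dimension, $d/a$ is replaced by $\sum_i 1/\alpha_i$. We derive the corresponding trade-off for permissive multi-strategies in games with absorbing targets.

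**Keywords:** multi-weighted reachability games, finite-memory strategies, approximate Pareto-optimality, permissiveness

## 1. Introduction

**Multi-weighted Reachability Games.** Brihaye and Goeminne [1] introduced games in which a system $\mathcal P_1$ must reach a target against an environment $\mathcal P_2$, and each edge consumes $d$ resources. They compute the cost profiles that $\mathcal P_1$ can ensure and synthesize strategies that do so. For the lexicographic order, these strategies can be positional. For the componentwise order, $\mathcal P_1$ has to remember what he has spent, which may take exponentially many memory states [2].

**Trading Cost for Memory.** A designer may prefer a small controller that overspends by a known factor. Suppose that $\mathcal P_1$ can ensure $\mathbf x$. *How many memory states does he need to ensure $a\mathbf x$?* To our knowledge, this question has not been studied. The answer is a staircase whose steps lie at the factors $d, d/2, d/3,\dots$ For $d=3$ and $n$ vertices, it reads as follows.

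| Factor | $a=1$ | $1<a<\frac32$ | $a=\frac32$ | $\frac32<a<3$ | $a\ge3$ |
|---|---|---|---|---|---|
| States | $2^{\Omega(n)}$ | $\Theta(n^2)$ | $\Omega(n)$, at most $n(\log n)^{O(1)}$ | $\Theta(n)$ | $1$ |

**Paper Organization.** Section 2 gives the definitions and the main theorem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats multi-strategies. The most technical proof, which concerns the factors lying exactly on a step, is in Appendix A.

**Contributions.** First, we show that $\mathcal P_1$ can round his remaining budget, as the play unfolds, to a vector in which all but $k-1$ normalized components are equal. This loses a factor of at most $d/k$, and the rounded budgets form few chains, which serve as memory states. Second, we give one family of games with weights in $\{0,1\}$ showing that the resulting exponent is optimal for every factor $a>1$. Third, we transfer both bounds to multi-strategies with a cost and a penalty.

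**Related Work.** Two approximation techniques are classical for one player: weighted sums of the costs [3] and rounding of the weights [4, 5]. In games, the first gives positional strategies with factor $d$, and the second gives $O((n/\varepsilon)^{d-1})$ states with factor $1+\varepsilon$. We claim no novelty for these two upper bounds. Combining them on groups of $q$ dimensions gives the exponent $\lceil d/q\rceil-1$ for factors above the integer $q$. This is not optimal: for $d=100$ and $a=1.9$ it gives $99$, whereas the right exponent is $52$.

Weinert and Zimmermann [6] exhibit a trade-off between memory and cost in a family of parity games with costs. Tight memory bounds for winning generalised reachability games are given in [7]. The use of chains as memory states is due to Colcombet, Fijalkow and Horn [8] for safety objectives, and was generalized by Casares and Ohlmann [9]. Proposition 3.2 adapts that idea.

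Our rounding builds on the cancellation step of the Misra–Gries algorithm [10], and Appendix A adds a quadratic potential in the manner of Blackwell [11].

The closest lower bound is due to Wang [12]: a read-once branching program that estimates the $d$ letter counts of a word of length $N\ge3d$ within $N/(3(d-1))$ has width $\Omega(N/d)^{d-1}$. Like [12] and Ajtai et al. [13], we label states with the extreme counts that reach them. We need the exact threshold for every intermediate exponent, and obtain it by a random shift of these labels.

## 2. Preliminaries

### 2.1. Two-Player Multi-weighted Reachability Games

Vectors are compared, multiplied, divided and rounded component by component. We write $[d]=\{1,\dots,d\}$, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ for the $i$th unit vector. For $\mathbf z\ge\mathbf 0$, let $|\mathbf z|=\sum_i z_i$. A *chain* is a totally ordered set of vectors.

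**Games.** A *$d$-weighted reachability game* consists of a finite graph $(V,E)$ without dead ends, a partition $V=V_1\uplus V_2$, weights $\mathbf w:E\to\mathbb N^d$, a target set $F\subseteq V$ and an initial vertex $v_0$. At a vertex of $V_i$, player $\mathcal P_i$ chooses the next edge. *Histories* and *plays* are the finite and infinite paths from $v_0$. The *cost profile* of a play is the sum of its weights up to its first visit to $F$. It is $(\infty,\dots,\infty)$ if $F$ is never visited.

**Strategies.** A *strategy* of $\mathcal P_1$ chooses a successor after every history ending in $V_1$. It *ensures* $\mathbf x\in\mathbb R^d_{\ge0}$ if all consistent plays have a cost profile at most $\mathbf x$. It does so *within $\ell$ steps* if, moreover, these plays visit $F$ after at most $\ell$ edges. Its *strategy tree* consists of the consistent histories, stopped at the first visit to $F$.

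A strategy *has $m$ memory states* if it is computed by a machine with a state set $M$ of size $m$, an initial state, an update function $M\times E\to M$ and a next-move function $M\times V_1\to V$. It is *positional* if $m=1$.

**Proposition 2.1** ([1, Section 3.1.1]). *If $\mathcal P_1$ can ensure $\mathbf x\in\mathbb N^d$, then he can ensure it within $|V|$ steps.*

### 2.2. Studied Problems

We allow one factor per dimension. For $\boldsymbol\alpha\in[1,\infty)^d$, let
$$H(\boldsymbol\alpha)=\sum_{i=1}^d\frac1{\alpha_i}.$$

**Definition 2.2 (Memory Requirements).** $\mathrm{Mem}(\boldsymbol\alpha,n)$ is the least $m$ with the following property: in every game with at most $n$ vertices, if $\mathcal P_1$ can ensure $\mathbf x\in\mathbb N^d$, then he can ensure $\boldsymbol\alpha\mathbf x$ with at most $m$ memory states. The number $\mathrm{Mem}'(\boldsymbol\alpha,Y)$ is defined likewise, for games of any size and profiles $\mathbf x$ such that $\boldsymbol\alpha\mathbf x\le Y\mathbf 1$.

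Throughout, implicit constants depend only on $d$ and $\boldsymbol\alpha$.

**Theorem 2.3.** *Fix $\boldsymbol\alpha\in[1,\infty)^d$, and let $H=H(\boldsymbol\alpha)$ and $k=\lceil H\rceil$.*

1. *If $H\le1$, then $\mathrm{Mem}(\boldsymbol\alpha,n)=1$.*
2. *If $H$ is not an integer and at most one $\alpha_i$ equals $1$, then $\mathrm{Mem}(\boldsymbol\alpha,n)=\Theta(n^{k-1})$.*
3. *If $H$ is an integer and all $\alpha_i>1$, then $\Omega(n^{k-1})\le\mathrm{Mem}(\boldsymbol\alpha,n)\le n^{k-1}(\log n)^{O(1)}$.*
4. *In all cases, $\mathrm{Mem}'(\boldsymbol\alpha,Y)=\Theta(Y^{k-1})$.*

The upper bounds in Statements 1 and 4 follow from Theorem 3.3. Those in Statements 2 and 3 follow from Theorem 3.5 and Proposition 2.1. The lower bounds are Corollary 4.2.

**Remark 2.4.** If two factors equal $1$, then $\mathrm{Mem}(\boldsymbol\alpha,n)=2^{\Omega(n)}$ (compare [2]). Indeed, let $\mathcal P_2$ choose between the weights $(2^j,0)$ and $(0,2^j)$ for $j=0,\dots,N-1$, and then let $\mathcal P_1$ do the same. To ensure $(2^N-1,2^N-1)$, he must make exactly the opposite choices, which takes $2^N$ states.

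We do not determine the exponent of $n$ when exactly one factor equals $1$ and $H\ge2$ is an integer. We also leave open whether Statement 3 needs its logarithmic factor.

The following games will provide the lower bounds of Theorem 2.3.

**Example 2.5.** The *elimination game* $\mathcal E_T$ lasts $T\ge1$ rounds. For $\emptyset\ne S\subseteq[d]$ and $0\le t\le T$, it has a vertex $(S,t)$ of $\mathcal P_1$. The initial vertex is $([d],0)$. The targets are the vertices $(S,T)$, which only carry a self-loop. For $t<T$, a round from $(S,t)$ consists of three edges:

- $\mathcal P_1$ chooses a nonempty $S'\subseteq S$ and moves to a vertex $\langle S',t\rangle$ of $\mathcal P_2$;
- $\mathcal P_2$ chooses $i\in S'$ and moves, with weight $\mathbf e_i$, to a vertex $\langle S',t,i\rangle$;
- the only edge from that vertex leads to $(S',t+1)$.

All other weights are $\mathbf 0$. There are at most $(d+2)2^d(T+1)$ vertices.

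Player $\mathcal P_1$ can ensure every $\mathbf x\in\mathbb N^d$ with $|\mathbf x|=T$. He offers the dimensions $i$ whose accumulated cost is still below $x_i$. This set never grows, and it is nonempty while $t<T$.

Under a positional strategy, however, the sequence of offered sets does not depend on the choices of $\mathcal P_2$. Some dimension is then offered in every round, and $\mathcal P_2$ can give it the cost $T$. For $\mathbf x=(T/d)\mathbf 1$, this is a factor $d$.

## 3. Upper Bounds on Memory

Section 3.1 reduces the problem to an online rounding problem that does not involve the arena. Sections 3.2 and 3.3 solve that problem.

### 3.1. Trackers

**Definition 3.1 (Tracker).** Let $\mathbf x,\mathbf y\in\mathbb R^d_{\ge0}$ and $\ell\ge1$. Consider the sequences of at most $\ell$ vectors of $\mathbb R^d_{\ge0}$ whose sum is at most $\mathbf x$. An *$(\mathbf x,\mathbf y,\ell)$-tracker* assigns a *budget* $\mathbf z(\cdot)\in\mathbb R^d_{\ge0}$ to each of them, so that the empty sequence has a budget at most $\mathbf y$ and
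$$\mathbf z(\mathbf w^1,\dots,\mathbf w^j)\le\mathbf z(\mathbf w^1,\dots,\mathbf w^{j-1})-\mathbf w^j.$$
An *integral tracker* need only be defined on sequences of integer vectors. The *width* of a tracker is the least number of chains covering its budgets.

A tracker may use the entire past to choose a budget. Nevertheless, only its width matters for memory.

**Proposition 3.2.** *Assume that $\mathcal P_1$ can ensure $\mathbf x$ within $\ell$ steps and that there is an $(\mathbf x,\mathbf y,\ell)$-tracker, integral or not, of width $m$. Then he can ensure $\mathbf y$ with at most $m$ memory states.*

*Proof.* Consider the finite tree of a strategy that ensures $\mathbf x$ within $\ell$ steps. The weights along a node $h$ sum to at most $\mathbf x$, so the tracker assigns them a budget $\mathbf z(h)$. Let $Z\subseteq\mathbb R^d_{\ge0}$ be a finite set that contains these budgets and is partitioned into at most $m$ chains.

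We define sets $W_j(v)\subseteq Z$. For $v\in F$, let $W_j(v)=Z$ for all $j$. For $v\notin F$, let $W_0(v)=\emptyset$, and put $\mathbf z$ in $W_{j+1}(v)$ if
$$\exists\,\mathbf z'\in W_j(v'):\quad\mathbf z'+\mathbf w(v,v')\le\mathbf z\tag{1}$$
holds for some successor $v'$ (if $v\in V_1$) or for all successors $v'$ (if $v\in V_2$). These sets grow with $j$. By induction, a node $h$ of height $j$ that ends in $v$ satisfies $\mathbf z(h)\in W_j(v)$.

The memory states are the chains. Call a pair $(v,C)$ *good* if the chain $C$ meets $\bigcup_jW_j(v)$. In that case, let $\mathbf z(v,C)$ be the least element of the intersection, and let $\rho(v,C)$ be the least $j$ such that $\mathbf z(v,C)\in W_j(v)$. The initial state is the chain $C_0$ containing the budget of the root. Thus $(v_0,C_0)$ is good and $\mathbf z(v_0,C_0)\le\mathbf y$.

At a good pair with $v\notin F$, fix witnesses of (1) for $\mathbf z=\mathbf z(v,C)$ and $j=\rho(v,C)-1$. If $v\in V_1$, the strategy moves to the witnessing successor. Along the edge $(v,v')$, the memory becomes the chain $C'$ containing the witness $\mathbf z'$. The rest of the machine is arbitrary.

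The pair $(v',C')$ is good, and
$$\mathbf z(v',C')\le\mathbf z'\le\mathbf z(v,C)-\mathbf w(v,v').\tag{2}$$
If $\mathbf z(v',C')=\mathbf z(v,C)$, then $\mathbf z(v',C')=\mathbf z'$, and hence $\rho(v',C')<\rho(v,C)$. So $(|\mathbf z(v,C)|,\rho(v,C))$ decreases lexicographically at each step. It takes finitely many values, so $F$ is reached. Summing (2) bounds the cost profile by $\mathbf y$. ∎

### 3.2. Bounds in Terms of the Thresholds

**Theorem 3.3.** *Let $k\in[d]$ and $\mathbf x,\mathbf y\in\mathbb N^d$ satisfy $\mathbf x\le\mathbf y$ and $\sum_i x_i/(y_i+1)<k$. If $\mathcal P_1$ can ensure $\mathbf x$, then he can ensure $\mathbf y$ with a number of memory states at most*
$$\sum_{I\subseteq[d],\ |I|=k-1}\ \prod_{i\in I}(y_i+1).\tag{3}$$

For $\mathbf y=\lfloor\boldsymbol\alpha\mathbf x\rfloor$ we have $x_i/(y_i+1)<1/\alpha_i$, so the theorem applies with $k=\lceil H\rceil$. This gives the upper bounds in Statements 1 and 4 of Theorem 2.3.

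Theorem 3.3 follows from Propositions 2.1 and 3.2 and from the next lemma, applied with each $t_i$ close enough to $y_i+1$.

**Lemma 3.4.** *Let $k\in[d]$ and $\mathbf x\le\mathbf y$ in $\mathbb N^d$. Let $t_i\in(y_i,y_i+1)$ be reals such that $\sum_ix_i/t_i<k$. For every $\ell$, there is an integral $(\mathbf x,\mathbf y,\ell)$-tracker whose budgets lie in*
$$Z=\{\mathbf z\in\mathbb N^d\mid\mathbf z\le\mathbf y\text{ and, for some }s\in[0,1],\ z_i=\lfloor st_i\rfloor\text{ for at least }d-k+1\text{ indices }i\}.$$
*The number of chains needed to cover $Z$ is at most (3).*

*Proof.* If we fix the $k-1$ exceptional indices and their values and let $s$ vary, we obtain a chain. This proves the last claim.

Let $\mathbf b\ge\mathbf 0$ denote $(\mathbf x-\text{sum of the vectors read})/\mathbf t$. The tracker maintains a vector $\mathbf r\ge\mathbf b$ and a *level* $s\in[0,1]$ such that:

- (a) for each $i$, either $r_i=b_i$ or $r_i\le s$;
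- (b) $\sum_i(r_i-b_i)>(d-k)s$;
- (c) at least $d-k+1$ components of $\mathbf r$ equal $s$.

These conditions hold initially with $\mathbf r=\mathbf 1$ and $s=1$.

On reading $\mathbf w$, let $\mathbf b'=\mathbf b-\mathbf w/\mathbf t$ and $\tilde{\mathbf r}=\mathbf r-\mathbf w/\mathbf t$. Consider the intervals $J_i=[b'_i,\tilde r_i]$, and let $N(u)$ be the number of them that contain $u$. By (a), the intervals of positive length lie in $[0,s]$. Hence, by (b),
$$\int_0^sN(u)\,du=\sum_i(r_i-b_i)>(d-k)s.$$
The closed set $\{u\in[0,s]\mid N(u)\ge d-k+1\}$ is therefore nonempty. Let $s'$ be its largest element, and let $r'_i$ be the point of $J_i$ nearest to $s'$.

We have $\mathbf b'\le\mathbf r'\le\tilde{\mathbf r}$, and (a) and (c) hold by construction. Moreover, $r'_i-b'_i$ is the length of $J_i\cap[0,s']$, and $N\le d-k$ on $(s',s]$. Thus
$$\sum_i(r'_i-b'_i)=\int_0^{s'}N(u)\,du>(d-k)s-(d-k)(s-s')=(d-k)s',$$
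which is (b).

The budget is $\lfloor\mathbf t\mathbf r\rfloor$. It starts at $\mathbf y$ and stays nonnegative. As $\mathbf w$ is integral, $\lfloor\mathbf t\mathbf r'\rfloor\le\lfloor\mathbf t\mathbf r\rfloor-\mathbf w$. By (c), the budget lies in $Z$. ∎

### 3.3. Bounds Independent of the Weights

**Theorem 3.5.** *Let $H=H(\boldsymbol\alpha)$ and $k=\lceil H\rceil$. If $\mathcal P_1$ can ensure $\mathbf x$ within $\ell$ steps, then he can ensure $\boldsymbol\alpha\mathbf x$ with*

1. *$O(\ell^{k-1})$ memory states, if $H$ is not an integer and at most one $\alpha_i$ equals $1$;*
2. *$\ell^{k-1}(\log\ell)^{O(1)}$ memory states, if $H$ is an integer and all $\alpha_i>1$.*

Trackers can be *rescaled*. For $\mathbf y\ge\mathbf 0$, a $(\boldsymbol\theta,\mathbf 1,\ell)$-tracker yields a $(\boldsymbol\theta\mathbf y,\mathbf y,\ell)$-tracker: divide the inputs by $\mathbf y$, with $0/0=0$, and multiply the budgets by $\mathbf y$. The width does not increase.

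The proof of Theorem 3.5 uses two trackers. Let $D_k(R)$ be the set of vectors of $\{0,\frac1R,\dots,1\}^d$ with at least $d-k+1$ equal components. It is a union of $\binom d{k-1}(R+1)^{k-1}$ chains of $R+1$ elements each.

**Lemma 3.6.** *Let $k\in[d]$, $\varepsilon>0$ and $\boldsymbol\theta\in[0,1-\varepsilon]^d$ with $|\boldsymbol\theta|\le k-d\varepsilon$. There is a $(\boldsymbol\theta,\mathbf 1,\ell)$-tracker with budgets in $D_k(R)$, where $R=\lceil\ell/\varepsilon\rceil$.*

*Proof.* Replace each input $\mathbf w$ by $\lceil R\mathbf w\rceil$. The new inputs sum to at most $\mathbf x=\lfloor R\boldsymbol\theta+\ell\mathbf 1\rfloor$. Since $\ell\le\varepsilon R$, we have $\mathbf x\le R\mathbf 1$ and $|\mathbf x|\le kR$. Apply Lemma 3.4 with $y_i=R$ and $t_i=R+\frac12$, and divide the budgets by $R$. ∎

**Proposition 3.7.** *Fix $\boldsymbol\theta\in(0,1)^d$ such that $k=|\boldsymbol\theta|$ is an integer. There is a $(\boldsymbol\theta,\mathbf 1,\ell)$-tracker of width at most $\ell^{k-1}(\log\ell)^{O(1)}$.*

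**Intuition of the proof.** Here no surplus is available to pay for rounding errors. However, the part of the input that is recorded in a counter, rather than cancelled, creates a small surplus. The tracker then doubles this surplus $O(\log\ell)$ times. The range and the precision of its $k-1$ counters both scale with the current surplus, so each counter takes only $\ell(\log\ell)^{O(1)}$ values. The full proof is in Appendix A.

*Proof of Theorem 3.5.* By Proposition 3.2 and rescaling by $\boldsymbol\alpha\mathbf x$, it suffices to find a $(\boldsymbol\theta,\mathbf 1,\ell)$-tracker of the stated width for $\boldsymbol\theta=\mathbf 1/\boldsymbol\alpha$. For Statement 2, this is Proposition 3.7. For Statement 1 with all $\alpha_i>1$, it is Lemma 3.6 with a small constant $\varepsilon$.

Suppose finally that $\alpha_1=1$ in Statement 1. The other components of $\boldsymbol\theta$ are below $1$ and sum to less than $k-1$. Track them by Lemma 3.6, with $d-1$ and $k-1$ in place of $d$ and $k$. This uses $O(\ell^{k-1})$ budgets in total. In the first component, subtract the inputs exactly. Budgets that agree outside the first component form a chain, so the width is $O(\ell^{k-1})$. ∎

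## 4. Lower Bounds on Memory

We return to the elimination game. We show that, against $o(T^k)$ memory states, $\mathcal P_2$ can give some dimension a cost of almost $T/k$.

**Theorem 4.1.** *Let $1\le k<d$ and $0\le Y<\lfloor T/k\rfloor$ be integers. If a strategy with $m$ memory states ensures $Y\mathbf 1$ in $\mathcal E_T$, then*
$$m\ge\frac{k\,(\lfloor T/k\rfloor-Y)^{k+1}}{4^d\,T}.$$

*Proof.* Let $J=\lfloor T/k\rfloor$ and $L=J-Y$, and suppose that $m<kL^{k+1}/(4^dT)$.

**Labels.** A *configuration at time $t$* is a pair $c$ made of a vertex $(S,t)$ and a memory state that are reached together by some consistent history. Write $S(c)=S$. There are at most $2^dm$ configurations at each time.

Let $z_i(c)$ be the largest cost in dimension $i$ among the consistent histories reaching $c$. Different dimensions may attain their maxima on different histories. Since the strategy ensures $Y\mathbf 1$, we have $\mathbf z(c)\le Y\mathbf 1$.

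If $t<T$, the set $S'$ offered next depends only on $c$. For each $i\in S'$, the choice of $i$ by $\mathcal P_2$ takes all histories reaching $c$ to the same configuration $c'$. Hence
$$S(c')=S'\subseteq S(c)\qquad\text{and}\qquad\mathbf z(c')\ge\mathbf z(c)+\mathbf e_i.\tag{4}$$

**A random shift.** Draw $\mathbf r$ uniformly from $\{0,\dots,L-1\}^d$. For $0\le j<J$ and a configuration $c$ at time $kj$, call dimension $i$ *tight* if $z_i(c)=j-r_i$.

For a fixed $c$, the dimensions are tight independently, each with probability at most $1/L$. So $c$ has more than $k$ tight dimensions with probability at most $2^dL^{-(k+1)}$. There are at most $J2^dm$ such configurations, and $J4^dm<L^{k+1}$. We can therefore fix $\mathbf r$ so that each of them has at most $k$ tight dimensions.

**Raising the labels.** We construct configurations $c_j$ at time $kj$, for $0\le j\le J$, such that
$$z_i(c_j)\ge j-r_i\quad\text{for all }i\in S(c_j).\tag{5}$$
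The initial configuration is $c_0$. Given $c_j$ with $j<J$, assign the tight dimensions of $c_j$ to distinct rounds among the next $k$. In each of these $k$ rounds, $\mathcal P_2$ chooses the assigned dimension if there is one and it is offered. Otherwise he chooses any offered dimension. Let $c_{j+1}$ be the configuration reached.

Let $i\in S(c_{j+1})$. Then $i\in S(c_j)$, and $i$ was offered in all $k$ rounds. If $i$ was tight in $c_j$, then it was chosen, and (4) raises its label by at least one. If it was not tight, then $z_i(c_j)\ge j+1-r_i$ already, and labels do not decrease. This proves (5) for $j+1$.

As $S(c_J)\neq\emptyset$, some $i$ satisfies $z_i(c_J)\ge J-(L-1)=Y+1$, a contradiction. ∎

**Corollary 4.2.** *For every $\boldsymbol\alpha\in[1,\infty)^d$ and $k=\lceil H(\boldsymbol\alpha)\rceil$, we have $\mathrm{Mem}(\boldsymbol\alpha,n)=\Omega(n^{k-1})$ and $\mathrm{Mem}'(\boldsymbol\alpha,Y)=\Omega(Y^{k-1})$.*

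*Proof.* We may assume $k\ge2$. For a large integer $Y$, let $x_i=\lfloor Y/\alpha_i\rfloor$ and $T=|\mathbf x|$, so that $HY-d\le T\le HY$. By Example 2.5, $\mathcal P_1$ can ensure $\mathbf x$ in $\mathcal E_T$. Moreover, $\boldsymbol\alpha\mathbf x\le Y\mathbf 1$.

Since $H>k-1$, we have $\lfloor T/(k-1)\rfloor-Y=\Omega(Y)$. Theorem 4.1, with $k-1$ in place of $k$, shows that ensuring $\boldsymbol\alpha\mathbf x$ takes $\Omega(Y^{k-1})$ states. The game has $O(Y)$ vertices, which gives both bounds. ∎

## 5. Permissiveness of Multi-strategies

We use the model of [1, Section 5], whose penalties come from [14]. Each edge has a cost and a penalty in $\mathbb N$. A *multi-strategy* allows a nonempty set of successors after each history ending in $V_1$, and pays the penalties of the edges it blocks. It *ensures* $(c,p)$ if every consistent play reaches $F$ with cost at most $c$ and total penalty at most $p$.

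Memory is defined as before, with a set-valued next-move function. We assume that targets are *absorbing*, meaning that they only carry a self-loop.

**Theorem 5.1.** *Fix $\alpha,\beta\ge1$, not both equal to $1$. Consider the games with at most $n$ vertices and absorbing targets, and the pairs $(c,p)\in\mathbb N^2$ ensured in them by a multi-strategy. The worst-case number of memory states needed to ensure $(\alpha c,\beta p)$ is $1$ if $1/\alpha+1/\beta\le1$, and $\Theta(n)$ otherwise.*

For instance, linear memory suffices to meet the cost threshold exactly and the penalty threshold within any fixed factor $\beta>1$.

*Proof.* **Upper bound.** In the *extended game* of [1, Section 5.2], $\mathcal P_1$ moves from $v\in V_1$ to a vertex $(v,A)$, where $A$ is a nonempty set of successors. He pays the blocked penalties in the second dimension. Then $\mathcal P_2$ moves to some $v'\in A$. Edge costs are paid in the first dimension. By the componentwise case of the results in that section, if a multi-strategy ensures $(c,p)$, then a strategy of the extended game ensures $(c,p)$ within $2n$ steps.

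Apply Theorem 3.3 if $1/\alpha+1/\beta\le1$. Otherwise $1<1/\alpha+1/\beta<2$, and we apply Statement 1 of Theorem 3.5. We obtain a strategy that ensures $(\alpha c,\beta p)$ with $1$ or $O(n)$ states, respectively.

This strategy defines a multi-strategy with the same states. At $v\in V_1$, it allows the chosen set $A$, and along $(v,v')$ it composes the updates for $v\to(v,A)\to v'$. Costs and penalties are preserved.

**Lower bound.** We apply the gadget of [1, Section 5.3] to $\mathcal E_T$ with $d=2$. Subdivide each edge $e$, except the target loops, by a vertex $u_e$ of $\mathcal P_1$. The edge entering $u_e$ has cost $w_1(e)$. Add an edge of penalty $w_2(e)$ from $u_e$ to a non-target sink. All other costs and penalties are $0$. The new game has $O(T)$ vertices.

A strategy of $\mathcal E_T$ yields a multi-strategy that ensures the same pairs. Conversely, a multi-strategy with finite cost blocks the sink along every consistent play, and so pays $w_2(e)$ at each visited $u_e$. Selecting one allowed move for each memory state and vertex, and composing updates, turns it into a strategy of $\mathcal E_T$ with the same states and the same guarantee. If $1/\alpha+1/\beta>1$, the proof of Corollary 4.2 gives $\Omega(T)$ states. ∎

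## A. Additional Contents of Section 3: Upper Bounds on Memory

We prove Proposition 3.7. Fix $\gamma>0$ such that $\boldsymbol\theta\le(1-3\gamma)\mathbf 1$, and let $\delta=(\log\ell)^{-2}$. Implicit constants depend only on $\boldsymbol\theta$. We may assume that $\ell$ is large, since a tracker restricts to shorter sequences.

The tracker runs in *phases*. Between two phases it is in a *situation* $(\mathbf r,\mathbf b)$. Here $\mathbf b\ge\mathbf 0$ is $\boldsymbol\theta$ minus the sum of the inputs read. The vector $\mathbf r$ is positive, and any nonnegative vector at most $\mathbf r$ is a legal budget for the sequence read so far. The initial situation is $(\mathbf 1,\boldsymbol\theta)$. With a situation we associate
$$\mathbf q=\mathbf b/\mathbf r,\qquad\mu=k-|\mathbf q|,\qquad\mathrm{sp}(\mathbf r)=\ln\frac{\max_ir_i}{\min_ir_i}.$$
We call $\mu$ the *surplus*.

### A.1. One Phase

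A phase has two parameters: a *scale* $g$, which is a power of two, and a vector $\boldsymbol\lambda$. We assume that, at its start,
$$g\le\delta^3,\quad\mu\ge0,\quad\mathbf q\le(1-2\gamma)\mathbf 1,\quad\mathrm{sp}(\mathbf r)\le g/\delta^2,\quad\|\boldsymbol\lambda-\mathbf 1\|_\infty\le2g/\delta.\tag{6}$$

**Initialization.** Let $\varepsilon=g\delta^4$ and $s=\max_ir_i$, and let $S$ be the power of two in $[s,2s)$. Round $\mathbf r/(s\boldsymbol\lambda)$ down to $\mathbf a\in\varepsilon\mathbb Z^d$. Round $\mathbf r-s\mathbf a$ down to $\mathbf u\in S\varepsilon\mathbb Z^d$, and put $\mathbf p=\mathbf u+s\mathbf a$. By (6),
$$\mathbf r-S\varepsilon\mathbf 1\le\mathbf p\le\mathbf r,\qquad\|\mathbf a-\mathbf 1\|_\infty=O(g/\delta^2),\qquad\|\mathbf u\|_\infty=O(Sg/\delta^2).\tag{7}$$
The tracker maintains a real $\tau\ge0$ and counters $\mathbf c\in(\varepsilon/\ell)\mathbb N^d$, all initially zero. Let
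$$\mathbf z=\mathbf p-S\mathbf a(\tau\mathbf 1+\mathbf c).$$
The budget output at the start of the phase is $\mathbf z=\mathbf p$.

**Reading an input $\mathbf w$.** Add to each $c_i$ the number $w_i/(Sa_i)$, rounded up to a multiple of $\varepsilon/\ell$. This lowers $\mathbf z$ by at least $\mathbf w$.

- If now $|\mathbf c|\ge g\delta^3$ or $\tau\ge\delta^3$, the phase ends in the situation $(\mathbf r',\mathbf b')$ with $\mathbf r'=\mathbf z$.
- Otherwise, the tracker performs a *cancellation*. Let $\nu$ be the $k$th largest counter. Add $\nu$ to $\tau$, replace each $c_i$ by $\max(c_i-\nu,0)$, and output the new $\mathbf z$.

A cancellation does not increase $\mathbf z$, and it leaves at most $k-1$ nonzero counters. We always have $\tau\le2\delta^3$. Every output is positive, because $p_i\ge S/3$ and $\tau+c_i=O(\delta^3)$ at that moment. So the outputs are legal budgets.

**Counting chains.** Each output has the form $\mathbf u-S\mathbf a\mathbf c+(s-S\tau)\mathbf a$. Since $\mathbf a$ is positive, the outputs with the same $(S,\mathbf a,\mathbf u,\mathbf c)$ form a chain. For given $g$ and $S$, there are $\delta^{-O(1)}$ choices of $(\mathbf a,\mathbf u)$ by (7), and $O((\ell/\delta)^{k-1})$ choices of $\mathbf c$. Hence:

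> (★) For given $g$ and $S$, the outputs of all phases satisfying (6) lie in $\ell^{k-1}(\log\ell)^{O(1)}$ chains.

The *progress* of a completed phase is $\pi=g\tau+|\mathbf c|$, computed from the final values. The stopping rule gives $\pi\ge g\delta^3$, that is, $\varepsilon\le\delta\pi$.

**Lemma A.1.** *For a completed phase satisfying (6), let $\mathbf q'=\mathbf b'/\mathbf r'$. There is $\mathbf q^\circ\in[0,1]^d$ such that:*

1. *$\|\mathbf q^\circ-\mathbf q\|_\infty=O(\delta^3)$ and $\sum_i\lambda_i(q_i^\circ-q_i)\le-\mu\tau+O(\varepsilon)$;*
2. *$\mathbf 0\le\mathbf q'\le\mathbf q^\circ-\gamma\mathbf c/2$;*
3. *$\mathrm{sp}(\mathbf r')\le\mathrm{sp}(\mathbf r)+O(\pi/\delta)$, and $\ln(r_i/r'_i)=O(\min(1,\pi/g))$ for all $i$.*

*Proof.* Let $\boldsymbol\xi=(\mathbf b-\mathbf b')/(S\mathbf a)-\mathbf c$. The total amount cancelled from counter $i$ is $\xi_i$ plus a rounding error in $[0,\varepsilon]$. Each of these amounts lies in $[0,\tau]$, and their sum is at least $k\tau$. Thus
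$$-\varepsilon\le\xi_i\le\tau,\qquad\sum_i\xi_i\ge k\tau-d\varepsilon.\tag{8}$$
Put $\mathbf r^\circ=\mathbf p-S\tau\mathbf a$, $\mathbf b^\circ=\mathbf b-S\mathbf a\boldsymbol\xi$ and $\mathbf q^\circ=\mathbf b^\circ/\mathbf r^\circ$. Then $\mathbf r'=\mathbf r^\circ-S\mathbf a\mathbf c$ and $\mathbf b'=\mathbf b^\circ-S\mathbf a\mathbf c$. In particular, $\mathbf b^\circ\ge\mathbf 0$.

*Statement 1.* Let $t=S/s\in[1,2)$. By construction, $\lambda_iSa_i/r_i=t+O(\varepsilon)$. With (6) and (7), this gives
$$\frac{r^\circ_i}{r_i}=1-t\tau+O(g\tau/\delta+\varepsilon),\qquad\frac{\lambda_iSa_i}{r_i^\circ}=\frac t{1-t\tau}+O(g\delta^2).\tag{9}$$
Since $b_i=q_ir_i$,
$$q_i^\circ-q_i=\frac{q_i(r_i-p_i)+Sa_i(q_i\tau-\xi_i)}{r_i^\circ}.$$
Here $(r_i-p_i)/r_i^\circ=O(\varepsilon)$ and $q_i\tau-\xi_i=O(\delta^3)$. This proves the first claim, and also $\mathbf q^\circ\le(1-\gamma)\mathbf 1$. By (9) and then (8),
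$$\sum_i\lambda_i(q_i^\circ-q_i)=\frac t{1-t\tau}\Big(|\mathbf q|\tau-\sum_i\xi_i\Big)+O(\varepsilon)\le-\mu\tau+O(\varepsilon).$$
The last step uses $\mu\ge0$ and $t/(1-t\tau)\ge1$.

*Statement 2.* Let $\omega_i=Sa_ic_i/r_i^\circ$. By (9), $c_i/2\le\omega_i\le3c_i$. As $b_i'\ge0$, we have $\omega_i\le q_i^\circ\le1-\gamma$. Therefore
$$q_i'=\frac{q_i^\circ-\omega_i}{1-\omega_i}=q_i^\circ-\frac{\omega_i(1-q_i^\circ)}{1-\omega_i}\le q_i^\circ-\gamma c_i/2.$$

*Statement 3.* We have $r_i'=r_i^\circ(1-\omega_i)$. The bound $\omega_i\le1-\gamma$ gives $c_i\le2$ and $-\ln(1-\omega_i)=O(c_i)$. By (9),
$$\ln(r_i/r_i')=-\ln(1-t\tau)+O(g\tau/\delta+\varepsilon+c_i).$$
The first term does not depend on $i$, and the second is $O(\pi/\delta)$. This bounds $\mathrm{sp}(\mathbf r')$. The whole expression is $O(\tau+\varepsilon+|\mathbf c|)$, which is both $O(1)$ and $O(\pi/g)$. ∎

### A.2. Doubling the Surplus

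**The opening phase.** The first phase uses $\boldsymbol\lambda=\mathbf 1$ and the scale $g\in(\frac1{2\ell},\frac1\ell]$. It satisfies (6), with $\mu=0$.

Each cancellation adds less than $g\delta^3$ to $\tau$, so $\tau<\delta^3$ throughout. If this phase ends, it therefore ends with $|\mathbf c|\ge g\delta^3\ge g\tau$, and so $\pi\le2|\mathbf c|$. By Lemma A.1, the new surplus satisfies
$$\mu'\ge\gamma|\mathbf c|/2-O(\varepsilon)\ge\gamma\pi/5\ge\ell^{-2}.\tag{10}$$

**Stages.** The later phases are grouped into *stages*. When the opening phase or a stage ends with a surplus $\mu\ge\delta^3$, the tracker continues as in Section A.3. Otherwise it starts a new stage.

Let $\mathbf q^*$ be the value of $\mathbf q$ at the start of the stage, and let $g$ be the power of two such that $g\le\mu<2g$. Each phase of the stage uses the scale $g$ and
$$\boldsymbol\lambda=\mathbf 1+\frac g{\delta^2}(\mathbf q-\mathbf q^*),$$
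where $\mathbf q$ is taken at the start of that phase. The stage ends as soon as a phase ends with a surplus of at least $2g$. The scale thus at least doubles from one stage to the next. By (10), there are $O(\log\ell)$ stages.

**The potential.** For a given stage, define
$$\Phi(\mathbf q)=k-\sum_iq_i-\frac g{2\delta^2}\|\mathbf q-\mathbf q^*\|_2^2.$$
Consider a completed phase of this stage that satisfies (6) and starts with $\mu\ge g$. As $\boldsymbol\lambda=-\nabla\Phi(\mathbf q)$, Statement 1 of Lemma A.1 gives
$$\Phi(\mathbf q^\circ)=\Phi(\mathbf q)-\sum_i\lambda_i(q_i^\circ-q_i)-\frac g{2\delta^2}\|\mathbf q^\circ-\mathbf q\|_2^2\ge\Phi(\mathbf q)+g\tau-O(\varepsilon).$$
Since $g/\delta^2\le\delta$, all partial derivatives of $\Phi$ are at most $-\frac12$ on $[0,1]^d$. Statement 2 then gives $\Phi(\mathbf q')\ge\Phi(\mathbf q^\circ)+\gamma|\mathbf c|/4$. Using $\varepsilon\le\delta\pi$, we obtain
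$$\Phi(\mathbf q')\ge\Phi(\mathbf q)+\gamma\pi/5.\tag{11}$$

**Lemma A.2.** *Every phase of a stage satisfies (6), and starts with $\mu\ge g$ and $\|\mathbf q-\mathbf q^*\|_\infty\le2\delta$.*

*Proof.* We argue by induction on the phases, so that Lemma A.1 and (11) apply to the earlier ones. The bound $g\le\delta^3$ holds by the definition of a stage.

The stage starts with $\Phi=\mu\ge g$, and it has not yet ended. By (11), we have $g\le\Phi(\mathbf q)\le\mu<2g$. Hence
$$\|\mathbf q-\mathbf q^*\|_2^2=\frac{2\delta^2}g\big(\mu-\Phi(\mathbf q)\big)<2\delta^2.$$
This proves the bounds on $\mu$, on $\mathbf q-\mathbf q^*$ and on $\boldsymbol\lambda$.

By Lemma A.1, a single phase raises each $q_i$ by at most $O(\delta^3)$. A stage therefore raises it by at most $2\delta+O(\delta^3)$. Thus
$$q_i\le\theta_i+O(\delta\log\ell)\le1-2\gamma.\tag{12}$$

It remains to bound $\mathrm{sp}(\mathbf r)$. By (11), the earlier phases of the current stage have total progress at most $10g/\gamma$. By (10) and (11), the progress of the opening phase, and the total progress of each earlier stage, is at most $5/\gamma$ times the surplus at its end. That surplus is less than twice the scale of the following stage.

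The scales at least double, so all earlier phases together have progress at most $30g/\gamma$. Statement 3 of Lemma A.1 yields $\mathrm{sp}(\mathbf r)=O(g/\delta)$, which is at most $g/\delta^2$ for large $\ell$. ∎

### A.3. Proof of Proposition 3.7

In each stage, the phases before the last have total progress at most $10g/\gamma$. By Statement 3 of Lemma A.1, a stage divides each $r_i$ by at most a constant, and so does the opening phase. Hence every situation satisfies
$$\ell^{-O(1)}\le r_i\le1.\tag{13}$$
Over all input sequences, $g$ and $S$ therefore take $O(\log\ell)$ values each. By (★), the outputs of all phases lie in $\ell^{k-1}(\log\ell)^{O(1)}$ chains.

It remains to continue from a situation with $\mu\ge\delta^3$. The argument for (12) also applies to this situation. Round each $r_i$ down to a power $\hat r_i$ of $1-\delta^4$. The vector $\mathbf b/\hat{\mathbf r}$ has components at most $1-\gamma$, and
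$$|\mathbf b/\hat{\mathbf r}|\le\frac{k-\delta^3}{1-\delta^4}\le k-\frac{\delta^3}2.$$
Apply Lemma 3.6 to this vector with $\varepsilon=\delta^3/(2d)$, and rescale by $\hat{\mathbf r}$. This gives a $(\mathbf b,\hat{\mathbf r},\ell)$-tracker, which handles all remaining inputs.

Its budgets lie in $\hat{\mathbf r}\,D_k(R)$, where $R=\lceil2d\ell/\delta^3\rceil$. By (13), $\hat{\mathbf r}$ takes $(\log\ell)^{O(1)}$ values. These budgets therefore also lie in $\ell^{k-1}(\log\ell)^{O(1)}$ chains, which completes the proof. ∎
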